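# Context-Consistent False Matches between Random Constellations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Context-dependent kernels favor matches between interest points whose neighbors occupy the same sectors and bands, the sectors being measured from the orientation of each point. We ask how many matches between two unrelated images can satisfy this constraint without a single violation. For two independent sets of $n$ points with uniform locations and orientations, and any fixed context with at least three sectors, we prove that the answer is $n^{2/3+o(1)}$ with high probability. A count of degrees of freedom predicts $n^{1/2}$, whereas $2/3$ is the known exponent for four sectors with no orientation information. The lower bound rests on a new construction of point–line pairs that avoid incidences. For an even number of sectors, this construction also determines the exponent of the largest constellation whose context survives a prescribed jitter, strengthening the recent solution of the minimal distance problem.

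**Index Terms**—Context-Dependent Kernels, False Matches, Random Constellations, Common Patterns, Point–Line Incidences.

## 1 INTRODUCTION

Local features are often too ambiguous to be matched one at a time, so matching methods also compare the arrangement of nearby points. Shape contexts [4] record this arrangement in a polar grid. The context-dependent kernel (CDK) of Sahbi, Audibert and Keriven [1], which refines [2], attaches such a grid to every interest point and turns it with the orientation of that point. Two matches support each other when the second point falls in the same cell of the first in both images. The theory in [1], [2] and in later developments such as [3] concerns convergence and positive definiteness. We study how selective the constraint itself is.

Two families of results describe accidental matches. In the first, exemplified by [5], the matches must fit one parametric transformation up to a given error. This does not cover CDK, which assumes no transformation. In the second, only qualitative relations are preserved. Earnest, Godbole and Rudoy [6] showed that the longest common pattern of two random permutations has expected length of order $n^{2/3}$. This is the case of our question in which there are four sectors, one band covers the image, and all orientations are horizontal. Their upper bound uses the fact that all patterns are equally likely, which is no longer available once orientations vary.

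The oriented case turns out to be related to the *minimal distance problem*: how many points of the unit square, each carrying a line, can stay at distance $\delta$ from one another's lines? Cohen, Pohoata and Zakharov [7] proved the upper bound $\delta^{-3/2-o(1)}$. After constructions in [8], [9], Pohoata [10] attained this exponent using number fields. His theorem provides one line per point, which can be turned by an angle of order $\delta$. We need several lines per point, at prescribed angles, which can be turned by $\sqrt\delta$.

### 1.1 Motivation

Suppose that $k$ matches have been made. If all orientations agree, the sector boundaries cut each image into about $k^2$ regions. A further match needs two points in corresponding regions, so one expects $n^2/k^2$ candidates. Equating this with $k$ gives $k\approx n^{2/3}$.

With random orientations, a point has three coordinates and there are about $k^3$ regions. The same heuristic then gives $k\approx n^{1/2}$, suggesting that orientations eliminate a polynomial factor of the false matches. We show that this prediction is wrong.

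### 1.2 Contribution

- For independent uniform constellations and at least three sectors, the largest consistent matching has size $n^{2/3+o(1)}$ with high probability (Proposition 1). This also determines how close the context criterion of CDK can come to a perfect score between such images (Proposition 2).
- For an even number of sectors, the largest constellation whose context is unchanged by location jitter $\delta$ and orientation jitter $\delta^s$, $0<s\le1$, has size $\delta^{-\min(1+s,\,3/2)+o(1)}$ (Proposition 3). The case of two sectors and $s=1$ is the result of [7], [10].
- With two sectors, there are false matchings of size $n^{3/4-o(1)}$, so the hypothesis of Proposition 1 is needed (Proposition 4).

Several ingredients are borrowed. Matching through doubly occupied boxes comes from [6]. The identity behind our construction is the parabola identity of [9], [10], with a Behrend-type sum of squared digits [11] replacing the trace form of [10]. Iterating a configuration across scales appears in [8], and our upper bound adapts the Kleitman–Winston algorithm [12]. The main new ingredient is an interleaving of digit positions (Lemma 3), which creates the wide angular margins.

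Section 2 proves the main result, and Section 3 gives the other three. Section 4 discusses their scope, and Section 5 concludes.

## 2 CONTEXT IN RANDOM MATCHING

### 2.1 Context

An *interest point* is a pair $v=(z,\varphi)$, with location $z\in[0,1]^2$ and orientation $\varphi\in\mathbb R/2\pi\mathbb Z$. Let $\mu$ be the uniform probability measure on such pairs. Fix a radius $R>0$, a number $N_a$ of sectors and a number $N_r$ of bands. A location $z'\ne z$ lies in sector $\theta\in\{1,\dots,N_a\}$ and band $\rho\in\{1,\dots,N_r\}$ of $v$ if, respectively,

$$
\arg(z'-z)-\varphi\in\Big[\tfrac{2\pi(\theta-1)}{N_a},\tfrac{2\pi\theta}{N_a}\Big) \pmod{2\pi},
\qquad
|z'-z|\in\Big(\tfrac{(\rho-1)R}{N_r},\tfrac{\rho R}{N_r}\Big].
$$

For $v,v'$ in the same image, the adjacency matrix $\mathbf P_{\theta,\rho}$ has entry $1$ at $(v,v')$ when $z'$ lies in this cell of $v$. All its other entries are $0$. The *boundary lines* of $v$ are the lines through $z$ in the directions $\varphi+2\pi j/N_a$.

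Our sectors are thus the wedges of a full disk. The formula in [1] can also be read as using an angle in $[0,\pi]$, which merges wedges in pairs. Our lower bounds survive any merging, but the upper bounds are claimed only for the definition above.

### 2.2 Consistent Matchings

*Definition 1:* A one-to-one matching between subsets of two constellations $\mathcal S_1,\mathcal S_2$ is *consistent* if any two of its matches $(u_1,u_2)$, $(v_1,v_2)$ satisfy $\mathbf P_{\theta,\rho}(u_1,v_1)=\mathbf P_{\theta,\rho}(u_2,v_2)$ for all $\theta,\rho$.

Let $\mathcal S_1,\mathcal S_2$ each consist of $n$ points, all drawn independently from $\mu$. Let $L_n$ be the largest size of a consistent matching.

**Proposition 1:** *Fix $N_a\ge3$, $N_r\ge1$, $R>0$ and $\varepsilon>0$. With probability tending to one,*

$$
n^{2/3-\varepsilon}\le L_n\le n^{2/3}\log^3 n .
$$

*The lower bound is achieved by a matching whose points, in each image, all lie in one another's first band.*

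No fixed refinement of the grid therefore changes the exponent. In the proofs, $c$, $C$ and implied constants may depend on the fixed parameters, and may change from line to line.

### 2.3 Upper Bound

We show that a few matches confine many of the others to a small set of pairs. If boundary rays pass close to a point, they determine its location accurately. If they stay away, few orientations are available. These two effects balance at every scale.

*Proof of the upper bound:* Fix a small $\eta>0$, depending on $N_a$. Partition the interest points into boundedly many *blocks*, each the product of a square of diameter less than $R$ and an arc of length at most $\eta$.

Suppose $L_n>n^{2/3}\log^3n$. Then there is a consistent matching $\mathcal M$ of size $k=\lceil cn^{2/3}\log^3n\rceil$ from one block to one block. Its points are within distance $R$ of each other in each image, so $\mathcal M$ preserves all sector labels.

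**Step 1: Choosing a scale.** Give each image two orthonormal *frames*, $j=0,1$. The $x$-axis of frame $j$ has direction $\bar\varphi+2\pi j/N_a$, where $\bar\varphi$ is the midpoint of the block's arc. In this frame the $j$th boundary line of $v$ is the graph of an affine function $\ell_v$ with slope in $[-\eta,\eta]$. Almost surely, all abscissae in each frame are distinct.

Say that $v$ *$\delta$-hits* a location $(x,y)$ if

$$
x(v)\le x\quad\text{and}\quad |y-\ell_v(x)|\le\delta .
$$

We apply these terms to a match through its endpoint in the relevant image. Put $D=\lceil\log^{5/2}n\rceil$. A match is *$\delta$-crowded* in a frame if at least $D$ members of $\mathcal M$, counting itself, $\delta$-hit it.

Assign to each match the least $\delta\in\{2^h/n:h=0,1,\dots\}$ for which it is $\delta$-crowded in both frames of some image. Except for the $D$ leftmost matches of each frame, this value exists and is bounded by a constant. By pigeonholing, and possibly exchanging the images, we find one value $\delta$ and a set $\mathcal M'\subset\mathcal M$ of size $k'=\lceil cn^{2/3}\log^2n\rceil$ such that:

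- (a) all of $\mathcal M'$ is $\delta$-crowded in both frames of image 2;
- (b) if $\delta>1/n$, each image has a frame in which no member of $\mathcal M'$ is $\delta/2$-crowded.

**Step 2: Confining locations.** Draw $\lceil3k/D\rceil$ independent uniform members of $\mathcal M$. In a given frame, a crowded match is hit by none of them with probability at most $e^{-3}$. By (a), some outcome $T_0$ therefore $\delta$-hits at least $3k'/4$ members of $\mathcal M'$ in both frames of image 2.

For a vector $\lambda=(\theta_t)_{t\in T_0}$, let $Z_\lambda$ be the set of locations of image 2 that lie in sector $\theta_t$ of every $t\in T_0$ and are $\delta$-hit by $T_0$ in both frames. We claim that

$$
Z_\lambda\text{ is covered by }O(1)\text{ disks of radius }\delta. \tag{1}
$$

Fix a frame. Each sector of $t$ lies weakly above or weakly below $\ell_t$, with one exception when $N_a$ is odd. The exceptional sector is bisected by the backward half of $\ell_t$ and has half-angle at most $\pi/3$. For small $\eta$ it lies strictly to the left of $t$, so it contains no location hit by $t$.

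Let $U$ be the maximum of the $\ell_t$ for which $\theta_t$ is an upper sector, and $V$ the minimum of those for which it is a lower sector. (An empty family is omitted.) A location $(x,y)\in Z_\lambda$ satisfies $U(x)\le y\le V(x)$. Since it is hit, it lies within vertical distance $\delta$ of one of these two $\eta$-Lipschitz graphs.

The two frames thus split $Z_\lambda$ into at most four pieces. Two locations $z,z'$ in one piece satisfy

$$
|\langle z-z',\nu_j\rangle|\le\eta|z-z'|+2\delta\qquad(j=0,1),
$$

where $\nu_j$ is the vertical unit vector of frame $j$. As $N_a\ge3$, these two vectors are linearly independent. For small $\eta$ we obtain $|z-z'|=O(\delta)$, which proves (1).

**Step 3: Confining orientations.** Put $m=\lfloor k'/(8D)\rfloor$. For each image $i$ we construct a set $T_i\subset\mathcal M'$ of size at most $m$. It will determine a subset $\mathcal E_i$ of the block that contains the endpoints of all but $k'/8$ members of $\mathcal M'$ and satisfies

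$$
\mu\{(z,\varphi)\in\mathcal E_i: z\in\mathbb D\}\le C\delta/m
\quad\text{for every disk }\mathbb D\text{ of radius }\delta. \tag{2}
$$

If $\delta=1/n$, take $T_i$ empty and $\mathcal E_i$ the whole block. Then (2) holds because $m\le n$.

Otherwise, work in the frame given by (b). Let $\mathcal L$ be the set of lines with slope in $[-\eta,\eta]$ that meet the unit square. In slope–intercept coordinates its measure is at most a constant $C_0$. Let $\mathcal L(z)\subset\mathcal L$ consist of the lines passing within vertical distance $\delta/2$ of $z$. For a finite set $T$, define

$$
W_T(x)=\mathcal L\setminus\bigcup_{t\in T,\ x(t)>x}\mathcal L(z(t)).
$$

Call $z=(x,y)$ *light* if $W_T(x)\cap\mathcal L(z)$ has measure at most $C_0/m$. Let $\mathcal E(T)$ be the set of points $v$ of the block whose location is light and for which $\ell_v\in W_T(x(v))$.

This set satisfies (2) for every $T$. Indeed, fix $x$ and an interval of ordinates of length $\delta/2$. If this segment contains a light location $z$, the lines of all points of $\mathcal E(T)$ located on it belong to $W_T(x)\cap\mathcal L(z)$. In all cases, their (ordinate, slope) pairs therefore have measure at most $C_0/m$. Summing over four such intervals and integrating over $x$ gives (2).

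Now scan $\mathcal M'$ from right to left, and add a match to $T$ whenever its location is not light. Later additions do not affect the status of locations already scanned. The sets $W_T(x(t))\cap\mathcal L(z(t))$, $t\in T$, are disjoint and each has measure greater than $C_0/m$. Hence $|T|\le m$.

A member of $\mathcal M'$ lies outside $\mathcal E(T)$ only if it $\delta/2$-hits a member of $T$, possibly itself. By (b), there are at most $mD\le k'/8$ such members. Take $T_i=T$ and $\mathcal E_i=\mathcal E(T)$.

**Step 4: The union bound.** For $v_1$ in image 1, let $\lambda(v_1)$ list its sectors as seen from the first endpoints of $T_0$. Define

$$
\mathcal C=\{(v_1,v_2)\in\mathcal E_1\times\mathcal E_2:\ z(v_2)\in Z_{\lambda(v_1)}\}.
$$

Covering the square by $O(\delta^{-2})$ disks gives $\mu(\mathcal E_1)\le C/(m\delta)$. By (1) and (2),

$$
(\mu\otimes\mu)(\mathcal C)\le\frac{C}{m\delta}\cdot\frac{C\delta}{m}=O(m^{-2}). \tag{3}
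$$

By consistency, at least $k'/2$ members of $\mathcal M'$ belong to $\mathcal C$. The sets $T_0,T_1,T_2$ have total size $O(k/D)=o(k')$, so at least $h=\lceil k'/4\rceil$ of these members lie outside them.

The blocks, the frames, $\delta$ and the indices of the points in $T_0,T_1,T_2$ can be chosen in $\exp(O(k\log n/D))=e^{o(h)}$ ways. Fix one choice and condition on the indexed points, which we may assume lie in their blocks. This determines $\mathcal C$. The bound (3) still holds, since the proofs of (1) and (2) did not use how the sets $T_i$ were selected.

The remaining points are independent. The probability that they contain $h$ disjoint pairs in $\mathcal C$ is at most

$$
\frac1{h!}\Big(\frac{Cn^2}{m^2}\Big)^h\le\Big(\frac{eCn^2}{m^2h}\Big)^h\le\Big(\frac{C}{\log n}\Big)^h .
$$

Summing over the $e^{o(h)}$ choices completes the proof. ∎

### 2.4 Lower Bound

A *box of size $(r,s)$* is the product of a disk of radius $r$ and an arc of orientations of half-length $s$. Two boxes *conflict* if a boundary line of some point in one passes through a location of the other. By connectedness, the sector labels between two non-conflicting boxes do not depend on the points chosen in them.

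*Proof of the lower bound:* We use the following deterministic statement.

**Lemma 1:** *Let $N_a\ge2$ and $\varepsilon,\tau>0$. For all small $w$, there are at least $w^{\varepsilon-4}$ boxes of size $(w^2,w)$, with disjoint disks contained in a square of side $\tau$, such that each box conflicts with at most $C/w$ others.*

Take $\tau=\min(1,R/(2N_r))$, so that all distances fall in the first band, and place the square inside the image. Take $w=n^{-2/9}$ and let $N$ be the number of boxes. Each has $\mu$-measure $w^5$, and $nw^5=\sqrt w$.

Call a box *full* if it meets both constellations. This has probability $p=(1-(1-w^5)^n)^2\sim w$. These events are pairwise negatively correlated, because $(1-2w^5)^n\le(1-w^5)^{2n}$. By Chebyshev's inequality, at least $Np/2$ boxes are full with high probability.

The expected number of conflicts between full boxes is at most $N(C/w)p^2=O(Np)$. With high probability there are thus at most $Np\log n$. By Turán's theorem, a graph with $V$ vertices and $E$ edges has an independent set of size at least $V^2/(V+2E)$. We obtain

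$$
cNp/\log n\ge n^{2/3-\varepsilon}
$$

full boxes with no conflicts. Choosing one match in each gives the required matching. ∎

It remains to prove Lemma 1. We first state a version with one line per point, in which $a$ is an abscissa, $\sigma(a)$ a slope and $Y_a$ a set of allowed heights.

**Lemma 2:** *For every $\varepsilon>0$ there are arbitrarily large integers $Q$ with the following property. There exist a set $X\subset\{0,\dots,Q-1\}$ with $|X|\ge Q^{1-\varepsilon}$, a map $\sigma:X\to\{0,\dots,Q-1\}$, and a random family of Borel sets $Y_a\subset\mathbb R$, $a\in X$, such that $\Pr(y\in Y_a)\ge Q^{-\varepsilon}$ for all $y$ and $a$. Moreover, in every outcome,*

$$
|y'-y-\sigma(a)(a'-a)|\ \ge\ \tfrac14\max\big(|a'-a|,\ |\sigma(a')-\sigma(a)|\big) \tag{4}
$$

*whenever $a\ne a'$, $y\in Y_a$ and $y'\in Y_{a'}$.*

A positive constant on the right of (4) would already recover the theorem of [10]. The larger margin lets the construction survive a nonlinear change of slopes, so it can be imposed on all boundary lines at once.

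*Proof of Lemma 1:* Take $Q$ from Lemma 2, large in terms of $N_a,\varepsilon,\tau$, and put $\Lambda=100Q$. It suffices to treat $w=\Lambda^{-m}$, and to produce $cw^{(N_a+2)\varepsilon-4}$ boxes of size $(\kappa w^2,\kappa w)$ for a constant $0<\kappa\le1/100$. The stated form follows by decreasing $\varepsilon$, using a power of $\Lambda$ between $w/\kappa$ and $\Lambda w/\kappa$, and shrinking the boxes.

Choose an orientation $\varphi_0$ with no vertical boundary line, and set

$$
g_j(t)=\tan(\varphi_0+2\pi j/N_a+t),\qquad 0\le j<N_a .
$$

Near $t=0$ we have $g_j'\ge1$, and $g_j,g_j',g_j''$ are bounded by a constant $C_1$ depending only on $N_a$.

**The construction.** For a word $(a_3,\dots,a_m)\in X^{m-2}$ and $2\le h\le m$, define

$$
x_h=\sum_{i=3}^h a_i\Lambda^{-i},\qquad t_h=\sum_{i=3}^h\sigma(a_i)\Lambda^{-i}.
$$

Associate with the word the strip $[x_m,x_m+w/100]\times[0,\tau/2]$ and the orientation $\varphi_0+t_m$. For $(x,y)$ in this strip,

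$$
\xi_h:=\Lambda^h(x-x_h)\in[0,0.02].
$$

In particular, different words give disjoint strips. For large $Q$, all strips lie in $[0,\tau/2]^2$ and all $t_h$ are close to $0$.

Take independent copies $(Y^{j,h}_a)_{a\in X}$ of the random family. Keep a location $(x,y)$ of the strip if, for every $j$ and every $3\le h\le m$,

$$
\zeta_{j,h}:=\Lambda^{2h}\,\frac{y-g_j(t_{h-1})x}{g_j'(t_{h-1})}-\sigma(a_h)\xi_h\ \in\ Y^{j,h}_{a_h}.
$$

Each location is kept with probability at least $w^{N_a\varepsilon}$. If $Q^\varepsilon\ge100$, the strips have total area at least $c|X|^mw\ge cw^{2\varepsilon}$. We can therefore fix an outcome in which the set $Z$ of kept locations has area at least $cw^{(N_a+2)\varepsilon}$.

**Different strips.** Let $z=(x,y)$ and $z'=(x',y')$ be in $Z$, with words that first differ at position $h$. Fix $j$ and write

$$
g=g_j,\quad u=\Lambda^{-h},\quad \sigma=\sigma(a_h),\quad \xi=\xi_h,\quad \zeta=\zeta_{j,h}.
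$$

Let $\sigma',\xi',\zeta'$ be the corresponding quantities for $z'$. Put $\Delta=a_h'-a_h$ and $H=\max(|\Delta|,|\sigma'-\sigma|)\ge1$.

Suppose $|t-t_m|\le w/100$. Then $(t-t_{h-1})/u$ is within $0.02$ of $\sigma$. Since $C_1uQ^2\le C_1/Q\le0.01$, Taylor's formula gives

$$
g(t)=g(t_{h-1})+g'(t_{h-1})\,u\,(\sigma+\eta),\qquad|\eta|\le0.03 .
$$

Let $F=y'-y-g(t)(x'-x)$. Using $x'-x=u(\Delta+\xi'-\xi)$, we find

$$
\frac{F}{g'(t_{h-1})u^2}=(\zeta'-\zeta-\sigma\Delta)+(\sigma'-\sigma)\xi'-\eta(\Delta+\xi'-\xi).
$$

By (4), the first term has absolute value at least $H/4$. The other two total at most $0.08H$. Hence

$$
|F|\ge Hu^2/6\ge w^2/6 . \tag{5}
$$

Moving $z$ and $z'$ by at most $\kappa w^2$ changes $F$ by at most $2(1+C_1)\kappa w^2$. So, for small $\kappa$, boxes of size $(\kappa w^2,\kappa w)$ centered at $z$ and $z'$, with the orientations of their strips, do not conflict.

**The same strip.** Center the boxes at a maximal $3\kappa w^2$-separated subset of $Z$. Their disks are disjoint, and there are at least $cw^{(N_a+2)\varepsilon-4}$ of them. If two boxes in one strip conflict, their centers satisfy, for some $j$,

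$$
|x'-x|\le w,\qquad |y'-y-g_j(t_m)(x'-x)|\le Cw^2 . \tag{6}
$$

Given one box, the disks of all boxes in conflict with it thus lie in $N_a$ parallelograms of area $O(w^3)$. There are $O(1/w)$ such disks. ∎

To prove Lemma 2, we write the same digits at different positions in $a$ and in $\sigma(a)$. The next lemma supplies the positions. The digits must fill nearly all of $a$, while unwanted products stay out of the windows that we inspect.

**Lemma 3:** *Let $J\ge2$ and $G=2J^2$. There are disjoint finite sets $E_1,\dots,E_{2J}$ and, for each $e\in E_r$, intervals*

$$
A_e=[p_e,p_e+G^{-r}],\qquad B_e=[q_e,q_e+G^{-r}]
$$

*with endpoints in $G^{-2J}\mathbb Z$, such that:*

1. *$p_e+q_e=r$, and $A_e,B_e\subset[0,\min(r,J)]$;*
2. *the intervals $A_e$ have disjoint interiors and total length $(1-o(1))J$ as $J\to\infty$;*
3. *for every $r$ and all $e,f\in E_1\cup\dots\cup E_r$, unless $e=f\in E_r$, the sumset $A_e+B_f$ lies in $[0,r]$ or in $[r+2G^{-r},\infty)$.*

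*Proof of Lemma 2:* Fix a large $J$ and let $E=\bigcup_rE_r$. Take $b=b_0^{G^{2J}}$ with $b_0$ a large integer, so that $b^t$ is an integer for every nonnegative $t\in G^{-2J}\mathbb Z$. Put $Q=b^J$.

Consider integer vectors $d=(d_e)_{e\in E}$ with $0\le d_e<b^{G^{-r}}/(3|E|)$ for $e\in E_r$. Define

$$
a=\sum_ed_eb^{p_e},\qquad \sigma(a)=\sum_ed_eb^{q_e},
$$

and let $X$ be the set of these $a$. By property 1, both numbers are less than $Q$. By property 2, the $d_e$ occupy disjoint positions in the base-$b_0$ expansion of $a$, so $a$ determines $d$. Therefore

$$
|X|\ge(3|E|)^{-|E|}\,b^{\sum_e|A_e|}\ge Q^{1-\varepsilon}
$$

if first $J$ and then $b_0$ is large.

For each $r$, write

$$
\sigma_r(a)=\sum_{e\in E_{r+1}\cup\dots\cup E_{2J}}d_eb^{q_e},\qquad
\|d\|_r^2=\sum_{e\in E_r}d_e^2,\qquad
M_r=b^{2G^{-r}} .
$$

Let the $U_r$ be independent and uniform on $[0,M_r)$. Declare that $y\in Y_a$ if, for every $r$,

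$$
b^{-r}\big(y-\sigma_r(a)\,a\big)-\tfrac12\|d\|_r^2\ \in\ U_r+[0,\tfrac18]+M_r\mathbb Z . \tag{7}
$$

This event has probability $\prod_r(8M_r)^{-1}\ge8^{-2J}Q^{-1/J}\ge Q^{-\varepsilon}$.

Let $a\ne a'$ have digit vectors $d$ and $d+\Delta$. Let $r$ be the largest index such that $\Delta$ is nonzero on $E_r$. Then $\sigma_r(a)=\sigma_r(a')$, and

$$
b^{-r}\big(\sigma(a)-\sigma_r(a)\big)(a'-a)=\sum_{e,f\in E_1\cup\dots\cup E_r}\Delta_e\,d_f\,b^{p_e+q_f-r}.
$$

The terms with $e=f\in E_r$ sum to $\sum_{e\in E_r}d_e\Delta_e$. By property 3, every other term is either a multiple of $M_r$ or at most $1/(9|E|^2)$ in absolute value. Subtracting the conditions (7) for $y$ and $y'$ gives, modulo $M_r$,

$$
\begin{aligned}
b^{-r}\big(y'-y-\sigma(a)(a'-a)\big)
&\equiv\tfrac12\|d+\Delta\|_r^2-\tfrac12\|d\|_r^2-\sum_{e\in E_r}d_e\Delta_e+\gamma\\
&=\tfrac12\|\Delta\|_r^2+\gamma ,
\end{aligned}
$$

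where $|\gamma|\le\frac18+\frac19<\frac14$.

Since $1\le\|\Delta\|_r^2\le M_r/9$, the right side is at distance at least $1/4$ from $M_r\mathbb Z$. The left side of (4) is therefore at least $b^r/4$. By property 1, both $|a'-a|$ and $|\sigma(a')-\sigma(a)|$ are at most $b^r$. This proves (4). ∎

*Proof of Lemma 3:* Build a tree of intervals from the uncolored root $[0,1]$. Cut each node into $G$ equal parts, and discard the two leftmost and the two rightmost. The remaining parts are its children, colored white, black, white, black, and so on from the left.

A *pair* $e$ of depth $r$ consists of a white node $I_e'$ of that depth and its black sibling $I_e$ immediately to the right. Let $\alpha_e$ and $\beta_e$ count their black and white proper ancestors, so that $\alpha_e+\beta_e=r-1$. Let $E_r$ be the set of pairs of depth $r$ with $\alpha_e,\beta_e<J$, and put

$$
A_e=\alpha_e+I_e,\qquad B_e=\beta_e+1-I_e' .
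$$

Property 1 follows from $\min I_e=\max I_e'$ and the bounds on $\alpha_e,\beta_e$.

For property 2, distinct black nodes with the same number of black ancestors cannot be nested. Hence the $A_e$ have disjoint interiors. Their total length is

$$
\frac12\sum_{r=1}^{2J}(1-4/G)^r\,\pi_r ,
$$

where $\pi_r$ is the probability that $r-1$ fair coins show fewer than $J$ heads and fewer than $J$ tails. Here $(1-4/G)^r\ge1-4/J$. By Chebyshev's inequality, $\pi_r\to1$ uniformly for $r\le2J-J^{2/3}$. The total is thus $(1-o(1))J$.

For property 3, write

$$
A_e+B_f=\nu+(I_e-I_f'),\qquad \nu=\alpha_e+\beta_f+1 .
$$

All colored nodes lie in $[2/G,1-2/G]$, so $I_e-I_f'\subset[-1+4/G,\,1-4/G]$. This settles the case $\nu\ne r$.

Suppose $\nu=r$. If $I_e$ contained $I_f'$, we would have $\alpha_e<\alpha_f$, and hence $\nu\le\alpha_f+\beta_f\le r-1$. The opposite containment is excluded in the same way. So the two nodes have disjoint interiors. If $I_e$ is on the left, then $A_e+B_f\subset[0,r]$. If it is on the right, we must show that the gap between them is at least $2G^{-r}$.

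- If they are siblings, their common depth is $\nu=r$, and the gap is an even multiple of $G^{-r}$. It vanishes only in the excluded case $e=f\in E_r$.
- Otherwise, take the deeper node, or either one in case of a tie. The interior of its parent is disjoint from the other node. The two discarded parts at the end of that parent provide the gap. ∎

This completes the proof of Proposition 1.

## 3 APPLICATIONS

### 3.1 The Context Criterion

When the energy of [1] is used to match two images, its context term is

$$
\Phi(\mathbf K)=\sum_{\theta,\rho}\operatorname{Tr}\big(\mathbf K\,\mathbf P_{\theta,\rho}\,\mathbf K'\,\mathbf P_{\theta,\rho}'\big),
$$

where primes denote transposes. Let $\Phi^*$ be its maximum over entrywise nonnegative $\mathbf K$ of total mass one supported on $\mathcal S_1\times\mathcal S_2$.

**Proposition 2:** *Under the assumptions of Proposition 1, with probability tending to one,*

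$$
n^{-2/3-\varepsilon}\le1-\Phi^*\le n^{-2/3+\varepsilon}.
$$

For comparison, the argument below gives a deficit of order $1/n$ when $\mathcal S_2$ is a copy of $\mathcal S_1$.

*Proof:* Draw $(u_1,u_2)$ and $(v_1,v_2)$ independently from $\mathbf K$. Then $\Phi(\mathbf K)$ is the probability that $v_1$ lies in a cell of $u_1$ and $v_2$ lies in the same cell of $u_2$.

Join two matches by an edge when this holds in both orders. Cliques of this graph are consistent matchings, and the matching of Section 2.4 is a clique. The clique number $\omega$ therefore obeys the bounds of Proposition 1.

Let $A(\mathbf K)$ be the probability that the two random matches are joined. By symmetry of the draws, $A\le\Phi\le(1+A)/2$. The Motzkin–Straus theorem [13] states that the maximum of $A$ over probability vectors is $1-1/\omega$. Hence $1/(2\omega)\le1-\Phi^*\le1/\omega$. ∎

### 3.2 Stable Constellations

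*Definition 2:* A constellation is *$(\delta,\Theta)$-stable* if moving each location by at most $\delta$ and turning each orientation by at most $\Theta$ never changes any matrix $\mathbf P_{\theta,\rho}$.

**Proposition 3:** *Fix an even $N_a\ge2$, $N_r\ge1$, $R>0$ and $0<s\le1$. As $\delta\to0$, the largest $(\delta,\delta^s)$-stable constellation in the unit square has size*

$$
\delta^{-\min(1+s,\ 3/2)+o(1)} .
$$

The optimal exponent of the minimal distance problem is thus unaffected by additional lines, or by angular jitter up to $\sqrt\delta$. Any polynomially larger jitter lowers it.

*Proof:* For the upper bound, pass to a constant fraction of the points lying in a square of diameter less than $R/2$. As $N_a$ is even, the two open sides of a boundary line have no sector in common. Stability therefore keeps every point at distance at least $\delta$ from the boundary lines of the others.

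Corollary 1.2 of [7] states that, among any $N\ge2$ points of the unit square with a line through each, some point is within $C_\varepsilon N^{-2/3+\varepsilon}$ of another's line. This gives the bound $\delta^{-3/2-o(1)}$.

Next, split the orientations into $O(\delta^{-s})$ arcs of length at most $\delta^s$. The points in one arc can all be turned to a common orientation, and their parallel lines must still be $\delta$ apart. Each arc thus holds $O(1/\delta)$ points, which gives the bound $O(\delta^{-1-s})$.

For the lower bound, apply Lemma 1 with $w=\delta^{\min(s,1/2)}$ and with $\tau$ as in Section 2.4. Greedy selection leaves $cw^{\varepsilon-3}$ boxes with no conflicts. If $s\ge1/2$, their centers form the required constellation.

If $s<1/2$, replace each center by a row of $cw^2/\delta$ points in the inner half of its disk, spaced $C\delta$ apart and all with the central orientation. Give the row a direction at angle at least $\pi/(2N_a)$ from every boundary line. For large $C$ and small $\delta$, jitter changes no sector within a row and keeps every point in its box. The constellation is therefore stable, and it has at least $cw^{\varepsilon-1}/\delta$ points. ∎

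### 3.3 Two Sectors

With one sector, $L_n$ has order $n$, because any matching between two sufficiently small squares is consistent. Two sectors are also too few for Proposition 1.

**Proposition 4:** *Let $N_a=2$, and fix $N_r\ge1$, $R>0$ and $\varepsilon>0$. Then $L_n\ge n^{3/4-\varepsilon}$ with probability tending to one.*

*Proof:* Use the set $Z$ from the proof of Lemma 1, with parameter $\varepsilon/2$ and with $\tau$ as in Section 2.4. There is now only one slope function $g$. Replace the disk at $z$ by the parallelogram

$$
\{z+(r,\ g(t_m)r+r'):\ |r|\le\kappa w,\ |r'|\le\kappa w^2\}.
$$

For centers in different strips, we have $|t-t_m|\le w$ and $|t-t_m'|\le2uH$, in the notation of (5). Moving within the two parallelograms thus changes $F$ by $O(\kappa Hu^2)$. For small $\kappa$, (5) still excludes a conflict.

Within a strip, a conflict still implies (6). Choose in each strip a maximal subset of $Z$ whose intercepts $y-g(t_m)x$ differ pairwise by more than $Cw^2$. Each chosen center accounts for an area $O(w^3)$ of $Z$. We obtain $cw^{2\varepsilon-3}$ non-conflicting boxes, each of measure at least $cw^4$.

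Take $w=\Lambda^{-m}$ of order $n^{-1/4}$. Each box is then full with probability bounded below by a positive constant. Chebyshev's inequality, applied as in Section 2.4, gives $cn^{3/4-\varepsilon/2}$ full boxes with high probability. ∎

## 4 DISCUSSION

**Why the count fails.** The heuristic of Section 1.1 treats the matched points as typical. The matching of Section 2.4 instead selects points whose orientation is close to a prescribed function of their location, obtained by rearranging digits. Few points pass this selection, but between different strips the sector labels of those that do tolerate large changes of orientation. The gain offsets the cost up to a factor $n^{o(1)}$.

**Features.** To speed up CDK, [1] replaces features by finitely many cluster centers. Suppose these labels are drawn from a fixed distribution, independently of each other and of the geometry, and that matches must preserve them. Proposition 1 is unchanged. The upper bound is inherited, and in the lower bound the probability of a full box changes only by a constant factor.

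**Range of validity.** The results are asymptotic, and the constants in Lemma 2 grow extremely fast as $\varepsilon$ decreases. They rule out any polynomial improvement of the $n^{2/3}$ bound, but do not predict the number of false matches at practical image sizes. They also concern exact consistency, and do not measure classification error.

## 5 CONCLUSION

For two independent uniform constellations and a fixed context with at least three sectors, the largest false matching that respects the context has size $n^{2/3+o(1)}$. Random orientations therefore give no polynomial protection beyond the exponent for permutation patterns. For an even number of sectors, the same construction gives the sharp exponent for constellations that are stable under jitter. We leave open the true size of the factor $n^{o(1)}$, and whether $3/4$ is the correct exponent for two sectors.

## REFERENCES

[1] H. Sahbi, J.-Y. Audibert and R. Keriven, "Context-dependent kernels for object classification," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 33, no. 4, pp. 699–708, 2011.

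[2] H. Sahbi, J.-Y. Audibert, J. Rabarisoa and R. Keriven, "Robust matching and recognition using context-dependent kernels," *Proc. ICML*, 2008.

[3] M. Jiu and H. Sahbi, "Deep context-aware kernel networks," arXiv:1912.12735.

[4] S. Belongie, J. Malik and J. Puzicha, "Shape matching and object recognition using shape contexts," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 24, no. 4, 2002.

[5] W. E. L. Grimson and D. P. Huttenlocher, "On the verification of hypothesized matches in model-based recognition," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 13, no. 12, 1991.

[6] M. Earnest, A. Godbole and Y. Rudoy, "On the longest common pattern contained in two or more random permutations," arXiv:1402.0137.

[7] A. Cohen, C. Pohoata and D. Zakharov, "Lower bounds for incidences," arXiv:2409.07658.

[8] A. Logunov and D. Zakharov, "A fractal-like configuration of point-line pairs for the minimal distance problem," preprint, 2025.

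[9] Z. Hunter, C. Pohoata, J. Verstraëte and S. Zhang, "Large point-line matchings and small Nikodym sets," arXiv:2601.19879.

[10] C. Pohoata, "The sharp exponent for the minimal distance problem," arXiv:2607.20422.

[11] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, pp. 331–332, 1946.

[12] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, pp. 167–172, 1982.

[13] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, pp. 533–540, 1965.
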